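# Recovery of Linear Mixtures With a Sparse Projector: A Square-Root Law for Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the multiple measurement vector (MMV) problem $Y=\Phi X$ when $X\in\mathbb R^{N\times L}$ is an unknown mixture of sparse sources. We measure the complexity of $X$ by the number $k$ of nonzero entries in the orthogonal projector onto its column space, which does not depend on the mixing. For each fixed $X$ of rank $L$ and a Gaussian $\Phi$, a polynomial-time algorithm reaches relative error $\eta$ from $O((L+\sqrt k)\log^2(N/\eta))$ measurements, with high probability. It is stable when the projector is only approximately sparse. Recovery is exact from $O((L+\sqrt k)\log^2(N/\mu))$ measurements if the nonzero entries of the projector have magnitude at least $\mu$. It is also exact from $O((L+\sqrt k+d)\log^2N)$ measurements, whatever the magnitudes, if each row of the projector has at most $d$ nonzero entries. No method can recover this class from fewer than $\max\{L,\lfloor\sqrt k\rfloor\}$ measurements. For mutually orthogonal $r_i$-sparse sources with arbitrary supports and invertible mixing, $\sqrt k\le(\sum_i r_i^2)^{1/2}$, whereas the known uniform uniqueness condition requires more than $\sum_i r_i$ measurements. We also obtain approximate recovery of non-orthogonal sources when the Gram matrix of the mixing is known or the sources are well conditioned.**

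***Index Terms*—Multiple measurement vectors (MMV), compressed sensing, blind source separation, sparse subspaces, iterative thresholding.**

## I. Introduction

Compressed sensing recovers a vector in $\mathbb R^N$ with $r$ nonzero entries from about $r\log N$ random measurements [2], [3]. When several vectors are observed through the same matrix, one obtains the multiple measurement vector (MMV) model

$$Y=\Phi X,\qquad \Phi\in\mathbb R^{M\times N},\quad X\in\mathbb R^{N\times L}. \tag{1}$$

The classical theory counts the nonzero rows of $X$. Its conditions, including those that exploit rank, require $M$ to exceed this count [4]–[6].

Motivated by photoplethysmography, Fouladi, Chiu, Rao and Balasingham [1] introduced the linear mixing model

$$X=SA. \tag{2}$$

Here the $i$th column $s_i$ of $S$ is a source with $r_i$ nonzero entries, and $A\in\mathbb R^{L\times L}$ is unknown and invertible. They showed that the sparsest factorization determines $X$ if

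$$\max_i r_i+\sum_{i=1}^L r_i<\operatorname{Spark}(\Phi). \tag{3}$$

For equal sparsities $r$, this needs $M\ge(L+1)r$. If $A$ were known, about $r\log N$ measurements would suffice. The sparse Bayesian learning algorithms of [1] perform well in experiments, but their iterations have no recovery guarantee. This leaves a basic question: how many measurements does an efficient decoder need when the mixing is unknown and the sources follow no random model?

Several lines of work are close to this question. Compressive source separation with known mixing is analyzed in [7], and uniqueness with an unknown sparsity basis in [8]. Sharan *et al.* [9] proved that $O((L+r)\log N)$ sparse binary measurements make the sparsest factorization of $Y$ the correct one when $S$ is random. They did not give a provably efficient way to find it. Without compression, linear programming finds sparse vectors in a subspace under random models [10], [11].

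The closest earlier result is that of Dasarathy *et al.* [12]. They recover an $N\times N$ matrix $Z$ with at most $d$ nonzero entries per row and column from a two-sided sketch $\Phi_1Z\Phi_2^T$ of side length $O(\sqrt{dN}\log N)$. Such a sketch of a sparse matrix is not available in (1), because $YY^T=\Phi SAA^TS^T\Phi^T$ depends on the unknown mixing. Moreover, a row shared by many sources violates their bound on row sparsity.

We recover $X$ through the projector onto its column space, without separating the sources. Sparse projectors were used for principal component analysis in [13], [14]. Our algorithm also borrows from covariance thresholding [15] and iterative hard thresholding [16]. It has two new ingredients. The first is an estimate of the inner product distorted by $A$, whose error shrinks with the current recovery error. The second is an error measure that contracts even when the projector has dense rows. For exact recovery we use the convex relaxation of [14] and the golfing method of [17].

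The contributions are the following.

- A polynomial-time algorithm with an error bound for every fixed $X$ of rank $L$, in terms of the best $k$-term approximation of its projector.
- Exact recovery of $k$-sparse projectors from about $L+\sqrt k$ Gaussian measurements, under a bound on either the smallest nonzero entry or the row sparsity, and a lower bound that matches up to logarithmic factors.
- A guarantee at about $L+r\sqrt L$ measurements for all mutually orthogonal $r$-sparse sources, with any overlap of their supports.
- Approximate recovery of non-orthogonal sources at the same order, if $A^TA$ is known or if $S$ is well conditioned and the accuracy is fixed.

Section II states the problem and Section III the results. Sections IV and V describe the algorithms. Section VI analyzes the iteration, and Section VII concludes. The proofs are in the appendices.

Notations:

- $\|Z\|$ and $\|Z\|_F$ are the spectral and Frobenius norms, and $\|Z\|_4^2=\|ZZ^T\|_F\ge\|Z\|^2$.
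- $\|Z\|_1$ and $\|Z\|_\infty$ are entrywise norms. $Z_\Omega$ keeps the entries in $\Omega$ and sets the rest to zero.
- $\sigma_k(Z)$ is the Frobenius distance from $Z$ to the matrices with at most $k$ nonzero entries.
- $X^\dagger$ is the pseudoinverse. $x_j$ is the $j$th **row** of $X$, written as a column vector.
- $\mathbb R^J$ is the space of vectors supported in $J$, and $\Pi_J$ sets the coordinates in $J$ to zero.
- $P_{\mathcal W}$ is the orthogonal projector onto a subspace $\mathcal W$.
- $C$ denotes absolute constants. We assume $N\ge2$ and $L\le N$.

## II. Problem Statement

The matrix $X$ is fixed and, unless stated otherwise, has rank $L$. The entries of $\Phi$ are independent standard Gaussian variables. The task is to compute $X$ from $\Phi$ and $Y$. Let $\mathcal V$ be the column space of $X$, and let

$$P=XX^\dagger=X(X^TX)^{-1}X^T \tag{4}$$

be its projector. It is unchanged when $X$ is multiplied on the right by an invertible matrix.

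The deterministic counterpart of independence is that the sources are uncorrelated, meaning $s_i^Ts_l=0$ for $i\ne l$. Disjoint supports, assumed in Theorems 3 and 4 of [1], are a special case. For uncorrelated sources,

$$P=\sum_{i=1}^L\frac{s_is_i^T}{\|s_i\|^2}, \tag{5}$$

so $P$ has at most $\sum_i r_i^2$ nonzero entries. If no index lies in more than $D$ supports, each row of $P$ has at most $D\max_i r_i$ nonzero entries.

**Remark 1.** *As in [1], the target is $X$. Factoring it into $S$ and $A$ is a separate problem, which we do not need to solve.*

**Remark 2.** *Condition (3) covers all sources simultaneously, whereas our guarantees hold with high probability for each fixed $X$. This change is necessary. If $M<Lr\le N$, any $\Phi$ has a null vector $h\neq0$ supported on $Lr$ coordinates. Cut these into $L$ blocks of size $r$. Let $s_i$ be the restriction of $h$ to block $i$, or any nonzero vector in that block if the restriction vanishes. For small $b\ne0$, the matrices $S$ and $S+hb^T$ are distinct invertible mixtures of these sources with equal measurements.*

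**Remark 3.** *Running times count real arithmetic operations, with least squares and the singular value decomposition as standard subroutines. The decoder is given the bounds, such as $k$, that appear in each statement.*

## III. Conditions for Recovery

### A. Recovery to a prescribed accuracy

The first theorem concerns iterative projector thresholding (IPT), defined in Section IV. It assumes no source model.

**Theorem 1.** *Let $k\ge1$, $0<\eta\le1/2$ and $\Lambda=\log(N/\eta)$. Suppose that*

$$M\ge C\,(L+\sqrt k\,\Lambda)\,\Lambda. \tag{6}$$

*Each of the following holds with probability at least $1-1/(2N)$.*

*(a) If $X$ has rank $L$, the output of IPT satisfies*

$$\|(\hat X-X)X^\dagger\|_4^2\le24\,\sigma_k(P)+\eta. \tag{7}$$

*(b) For $X$ of any rank, the output of the unwhitened version of IPT satisfies*

$$\|\hat X-X\|_4^2\le24\,\sigma_k(XX^T)+\eta\|XX^T\|_F. \tag{8}$$

*Proof.* See Appendix C. □

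If $\sigma_k(P)=0$, then (7) gives $\|(\hat X-X)b\|\le\sqrt\eta\,\|Xb\|$ for every $b$. Thus every combination of the channels is recovered with small relative error, however ill conditioned $A$ is. The bound extends to noisy observations.

**Corollary 1.** *In Theorem 1(a), let $Y=\Phi X+\Xi$. Assume that $\Xi$ is independent of $\Phi$ and has independent $\mathcal N(0,H^TH)$ rows, where $H\in\mathbb R^{L\times L}$ is unknown. Put $\rho=\|HX^\dagger\|_F$. Then the same statement holds with the right side of (7) replaced by $(1+\rho^2)(24\sigma_k(P)+34\rho+\eta)$.*

*Proof.* See Appendix C. □

### B. Exact recovery

**Theorem 2.** *Suppose that $P$ has at most $k$ nonzero entries. Each of the following holds with probability at least $1-1/N$.*

*(a) If these entries have magnitude at least $\mu$ and*

$$M\ge C\big(L+\sqrt k\log(N/\mu)\big)\log(N/\mu), \tag{9}$$

*then the polynomial-time procedure of Section V-A returns $X$ exactly.*

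*(b) If each row of $P$ has at most $d$ nonzero entries and*

$$M\ge C\big(L+(\sqrt k+d)\log N\big)\log N, \tag{10}$$

*then $P$ is the unique solution of the semidefinite program (16), and $P$ determines $X$. No assumption on magnitudes is needed.*

*Proof.* See Appendix D. □

The dependence on $L$ and $k$ is optimal up to the logarithms.

**Theorem 3.** *Let $k\ge L$ and $K=\max\{L,\lfloor\sqrt k\rfloor\}\le N$. There is a distribution on matrices $X$ of rank $L$, whose projectors have at most $k$ nonzero entries and at most $\sqrt k$ per row, with the following property. For any $\Phi$ independent of $X$ with $M<K$, every decoder recovers $X$ with probability zero.*

*Proof.* Let the first $K$ rows of $X$ be standard Gaussian and the others zero. If $K=L$, then $P$ is diagonal. Otherwise it is supported in a $K\times K$ block. Some null vector $h\ne0$ of $\Phi$ is supported on the first $K$ coordinates. Given $\Phi$, the Gaussian vector $X^Th$ is nondegenerate and independent of $Y$. □

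### C. Consequences for sparse sources

**Corollary 2.** *Let $X=SA$ with $A$ invertible, and let $k=\sum_i r_i^2$.*

*(a) If the sources are nonzero and mutually orthogonal, Theorem 1(a) applies with $\sigma_k(P)=0$. Theorem 2(a) applies when the nonzero entries of (5) are at least $\mu$ in magnitude. Theorem 2(b) applies with $d=D\max_i r_i$.*

*(b) If the sources are linearly independent and have unit norm, Theorem 1(a) applies with $\sigma_k(P)\le\|S^TS-I\|_F$.*

*(c) If $A^TA$ is known and $S$ is arbitrary, then under (6) one obtains $\|(\hat X-X)A^{-1}\|_4^2\le\eta\|SS^T\|_F$ with probability at least $1-1/(2N)$.*

*Proof.* Part (a) follows from (5). For (b), note that $SS^T$ has at most $k$ nonzero entries and $\|P-SS^T\|_F=\|I-S^TS\|_F$. For (c), apply Theorem 1(b) to $X(A^TA)^{-1/2}$, which equals $S$ times an orthogonal matrix. □

If neither factor is orthogonal, any fixed accuracy is still attainable at the same order of measurements.

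**Theorem 4.** *Let $X=SA$, where $A$ is invertible and $S$ has $r$-sparse columns and condition number at most $\kappa$. If $0<\gamma\le1$ and*

$$M\ge C\kappa^2\gamma^{-2}\,(L+r\sqrt L\log N), \tag{11}$$

*then, with probability at least $1-1/N$, the semidefinite program of Section V-C gives $\frac1L\|(\hat X-X)X^\dagger\|_F^2\le\gamma$.*

*Proof.* See Appendix E. □

### D. Example

Multiply two block-diagonal orthogonal matrices with $b\times b$ blocks, with any permutation between them. Every row and column of the product has at most $r=b^2$ nonzero entries. Take any $L=r^2$ of its columns as sources. Their supports may overlap and their amplitudes may have any dynamic range.

Here $k\le r^4$ and $d\le r^2$, so Theorem 2(b) gives exact recovery from $O(r^2\log^2N)$ measurements. Condition (3) requires more than $r^3$ when the columns have $r$ nonzero entries. The number of nonzero rows of $X$ can also be as large as $r^3$.

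At the other extreme, an arbitrary $X$ with $K$ nonzero rows has $k\le K^2$ and $d\le K$. Theorem 2(b) then returns the classical order $K$, up to logarithms.

## IV. Iterative Projector Thresholding

Put $m=\lceil\sqrt k\rceil$ and $T=\lceil\log_2(2\sqrt L/\eta)\rceil$. Split the rows of $\Phi$ and $Y$ into $3T+1$ blocks of $n=\lfloor M/(3T+1)\rfloor$ rows, and divide each block by $\sqrt n$.

The algorithm maintains an index set $J$ and a subspace $\mathcal W\supseteq\mathbb R^J$ with $\dim\mathcal W\le L+|J|$. It starts from $J=\emptyset$ and $\mathcal W=\{0\}$. Each of its $T$ rounds uses three new blocks $(\Phi_i,Y_i)$, $i=0,1,2$.

1. **Fit.** Let $\tilde X$ minimize $\|Y_0-\Phi_0\tilde X\|_F$ among matrices with columns in $\mathcal W$. Put $R=Y_0-\Phi_0\tilde X$.

2. **Whiten.** Put
$$B=(\tilde X^T\tilde X+R^TR)^{-1}. \tag{12}$$
The unwhitened version uses $B=I$.

3. **Back-project.** For $i=1,2$, put
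$$X^{(i)}=\tilde X+\Phi_i^T(Y_i-\Phi_i\tilde X). \tag{13}$$

4. **Set aside the noisiest rows.** Form $J'$ by adding to $J$ the $m$ indices $j\notin J$ with the largest scores $\|RBx_j^{(2)}\|$. If fewer than $m$ indices remain, add them all.

5. **Threshold.** Let $Z$ keep the $k$ entries of largest magnitude of
$$\tilde Z=\Pi_{J'}X^{(1)}B\,(X^{(2)})^T\Pi_{J'}. \tag{14}$$

6. **Update.** Let $Z_L$ be a best approximation of $Z$ of rank at most $L$, and put
$$\mathcal W'=\operatorname{col}(Z_L)+\mathbb R^{J'}. \tag{15}$$
The next round starts from $(J',\mathcal W')$.

After round $T$, the algorithm performs Step 1 on the last block and outputs $\hat X=\tilde X$.

The square root has a simple explanation. After Step 4, each entry of (14) carries noise of order $1/m$ times the current error. Keeping $k$ entries therefore costs a factor of order $\sqrt k/m$. The rows in $J$ need not be sparse rows of $P$, because Step 1 solves for them directly.

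## V. Convex and Algebraic Completion

Let $\hat P$ be the projector onto the column space of the IPT output. Once $\mathcal V$ is known, $X$ is almost surely the only matrix with columns in $\mathcal V$ that satisfies (1).

### A. Completion from the support

Run IPT with $\eta=\mu^2/9$, and let $\hat\Omega$ be the positions of the $k$ largest entries of $\hat P$ in magnitude. Let $I_l=\{j:(j,l)\in\hat\Omega\}$ and $I_0=\{l:|I_l|>m\}$. For $I=I_0$ and for each $I=I_l$ with $l\notin I_0$, compute the subspace

$$\{x\in\mathbb R^I:\Phi x\in\operatorname{col}(Y)\}.$$

The sum of these subspaces is the estimate of $\mathcal V$.

### B. Completion by semidefinite programming

Run IPT with $\eta=(126N^3)^{-2}$ and solve

$$\begin{aligned}\min_{Z=Z^T}\quad&\|Z\|_1-21N\langle\hat P,Z\rangle\\ \text{subject to}\quad&0\preceq Z\preceq I,\quad\operatorname{Tr}Z=L,\quad(I-YY^\dagger)\Phi Z=0.\end{aligned} \tag{16}$$

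The proof shows that any feasible point within $\epsilon$ of the optimal value lies within $2N^2\epsilon$ of $P$ in $\|\cdot\|_1$. An approximate solver therefore gives $P$ to any precision without further measurements.

### C. Well-conditioned sources

For Theorem 4, use two blocks of $n=\lfloor M/2\rfloor$ rows, each divided by $\sqrt n$. Following the relaxation of [18], define the convex set

$$\mathcal K=\{U\in\mathbb R^{N\times L}:UU^T\preceq Z\text{ for some }Z\text{ with }\operatorname{Tr}Z\le2\kappa^2L,\ \|Z\|_1\le2\kappa^2Lr\}.$$

Let $\hat U$ be the Euclidean projection of $\Phi_1^TY_1(Y_0^TY_0)^{-1/2}$ onto $\mathcal K$. Output $\hat X=\hat U(Y_0^TY_0)^{1/2}$.

## VI. Analysis of the Iteration

Call a matrix $G$ *$\varepsilon$-isometric* on a subspace if $|u^T(G^TG-I)w|\le\varepsilon\|u\|\|w\|$ for all $u,w$ in that subspace. We use the following standard fact [19, Theorem 4.6.1].

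**(G)** *Let $G$ have $n$ rows and independent $\mathcal N(0,1/n)$ entries. Let $0<\varepsilon\le1$ and $\lambda\ge1$. If $n\ge C\varepsilon^{-2}(q+\lambda)$, then $G$ is $\varepsilon$-isometric on a fixed subspace of dimension at most $q$ with probability at least $1-2e^{-\lambda}$.*

Replacing $X$ by $XA$ replaces $\tilde X$, $R$, $X^{(i)}$ and $B$ by $\tilde XA$, $RA$, $X^{(i)}A$ and $A^{-1}BA^{-T}$. The scores, the matrix (14) and the left side of (7) are unchanged. For the whitened version we may therefore assume $X^TX=I$, so that $P=XX^T$. Both versions then aim at $XX^T$.

Fix $\varepsilon=1/200$, and define

$$\Psi=\|(I-P_{\mathcal W})XX^T\Pi_J\|_F,\qquad E=\tilde X-X,\qquad\Gamma=X^T\Pi_JX. \tag{17}$$

The quantity $\Psi$ is the error measure that contracts. It ignores the columns of $XX^T$ indexed by $J$, but it still controls the whole of $E$.

**Lemma 1.** *If $\Phi_0$ is $\varepsilon$-isometric on $\mathcal W+\mathcal V$, then*

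$$E^TE\preceq2\Gamma,\qquad\|E\Gamma^{1/2}\|_F\le\sqrt2\,\Psi,\qquad\|EE^T\|_F\le2\Psi.$$

*Proof.* See Appendix A. □

The next lemma shows that the effect of not knowing the mixing is a small fraction of the current error.

**Lemma 2.** *Under the hypothesis of Lemma 1, in both versions of IPT,*

$$\|EBE^T\|_F\le4\Psi,\qquad\|EB\Gamma^{1/2}\|_F\le3\Psi,\qquad\|\Gamma^{1/2}(B-I)\Gamma^{1/2}\|_F\le12\varepsilon\Psi.$$

*Proof.* See Appendix A. □

**Lemma 3.** *Let $\lambda\ge1$ and $n\ge C(L+|J|+m\lambda)$. Conditionally on the earlier rounds, with probability at least $1-8N^2e^{-\lambda}$, the next value of (17) satisfies*

$$\Psi'\le\tfrac12\Psi+6\,\sigma_k(XX^T).$$

*Proof.* See Appendix B. □

## VII. Conclusion

A matrix whose projector has $k$ nonzero entries can be recovered efficiently from about $L+\sqrt k$ Gaussian measurements, and this order is necessary for the class. For uncorrelated sources, the sum of the sparsities in (3) is replaced by their Euclidean norm, plus $L$, up to logarithmic factors.

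Three questions remain open. For sources that are not orthogonal, Theorem 4 gives only approximate recovery. When $P$ has dense rows, the number of measurements for exact recovery depends logarithmically on its smallest nonzero entry. Finally, Theorem 3 concerns all sparse projectors. It does not show that $r\sqrt L$ is the best order for efficient decoders on the smaller class of orthogonal $r$-sparse sources.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Put $F=(I-P_{\mathcal W})X$ and $F_0=\tilde X-P_{\mathcal W}X$, so that $E=F_0-F$. The columns of $F_0$ lie in $\mathcal W$. Those of $F$ lie in $\mathcal W+\mathcal V$ and are orthogonal to $\mathcal W$. For any $b$, the normal equations give

$$(1-\varepsilon)\|F_0b\|^2\le\|\Phi_0F_0b\|^2=\langle\Phi_0F_0b,\Phi_0Fb\rangle\le\varepsilon\|F_0b\|\|Fb\|.$$

Hence $E^TE=F_0^TF_0+F^TF\preceq2F^TF$.

Since $\mathbb R^J\subseteq\mathcal W$, we have $F^TF\preceq\Gamma$. Also $\Psi^2=\operatorname{Tr}(F^TF\Gamma)$. It follows that $E^TE\preceq2\Gamma$, that $\operatorname{Tr}(E^TE\Gamma)\le2\Psi^2$, and that

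$$\|EE^T\|_F^2=\operatorname{Tr}\big((E^TE)^2\big)\le2\operatorname{Tr}(E^TE\Gamma)\le4\Psi^2.\qquad\square$$

*Lemma 2.* If $B=I$, the claims follow from Lemma 1. Otherwise $X^TX=I$, so $\Gamma\preceq I$ and $\|E\|\le\sqrt2$.

Let $\Theta=P_{\mathcal W+\mathcal V}(\Phi_0^T\Phi_0-I)P_{\mathcal W+\mathcal V}$, so that $\|\Theta\|\le\varepsilon$. The residual is orthogonal to the fit, which gives $R^TR=Y_0^TY_0-\tilde X^T\Phi_0^T\Phi_0\tilde X$. Therefore

$$B^{-1}=I+X^T\Theta X-\tilde X^T\Theta\tilde X=I-(E^TU+U^TE),\qquad U=\Theta(X+E/2).$$

Here $\|U\|\le2\varepsilon$, so $\|E^TU+U^TE\|\le6\varepsilon$ and $0\prec B\preceq2I$. The first claim follows from $0\preceq EBE^T\preceq2EE^T$.

Using $B=I+B(E^TU+U^TE)$, we obtain

$$\begin{aligned}\|EB\Gamma^{1/2}\|_F&\le\|E\Gamma^{1/2}\|_F+\|EBE^T\|_F\|U\|+\|E\|\|B\|\|U\|\|E\Gamma^{1/2}\|_F\\&\le(\sqrt2+16\varepsilon)\Psi\le3\Psi.\end{aligned}$$

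Using $B-I=(E^TU+U^TE)B$, we obtain

$$\|\Gamma^{1/2}(B-I)\Gamma^{1/2}\|_F\le\|E\Gamma^{1/2}\|_F\|U\|\|B\|+\|U\|\|EB\Gamma^{1/2}\|_F\le12\varepsilon\Psi.\qquad\square$$

## Appendix B: Proof of Lemma 3

*Random events.* Since $\dim(\mathcal W+\mathcal V)\le2L+|J|$, fact (G) gives the hypothesis of Lemma 1. Condition on $\Phi_0$, which fixes $E$ and $B$. Put $\theta=\varepsilon/\sqrt m$ and $\Theta_i=I-\Phi_i^T\Phi_i$. By (13),

$$X^{(i)}=X+\Theta_iE.$$

Define $a_j=\|EBx_j\|$ and $\tilde a_j=\|EBx_j^{(2)}\|$. Apply (G) with accuracy $\theta$ to spans of two vectors, first for $\Phi_2$ and then, conditionally on $\Phi_2$, for $\Phi_1$. For all $j$ and $l$ this gives

$$|e_l^T\Theta_2EBx_j|\le\theta a_j,\qquad|e_j^T\Theta_1EBx_l^{(2)}|\le\theta\tilde a_l, \tag{18}$$

$$|e_j^T\Theta_2EBE^Te_l|\le\theta\|EBE^Te_l\|. \tag{19}$$

In total we have used $3N^2+1$ events, so the failure probability is at most $8N^2e^{-\lambda}$. The rest of the proof is deterministic.

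*Step 4 removes the large values of $a_j$.* Squaring (19), summing over $l$ and using Lemma 2 gives

$$|\tilde a_j-a_j|\le\|EBE^T\Theta_2e_j\|\le4\theta\Psi\le\frac{\Psi}{3\sqrt m}. \tag{20}$$

By Lemma 2 again,

$$\sum_{j\notin J}a_j^2=\|EB\Gamma^{1/2}\|_F^2\le9\Psi^2.$$

Fix $j\notin J'$. Among $j$ and the $m$ newly selected indices, some index $l$ has $a_l\le3\Psi/\sqrt m$, and its score is at least that of $j$. Since $R=-\Phi_0E$, the score of each index $i$ lies between $\sqrt{1-\varepsilon}\,\tilde a_i$ and $\sqrt{1+\varepsilon}\,\tilde a_i$. Hence $\tilde a_j\le\sqrt{(1+\varepsilon)/(1-\varepsilon)}\,\tilde a_l$. Applying (20) to $l$ and to $j$ yields

$$\max\{a_j,\tilde a_j\}\le4\Psi/\sqrt m\qquad(j\notin J'). \tag{21}$$

*The noise in (14).* For $j,l\notin J'$,

$$\tilde Z_{jl}-x_j^TBx_l=e_j^T\Theta_1EBx_l^{(2)}+e_l^T\Theta_2EBx_j.$$

By (18) and (21), this has magnitude at most $8\varepsilon\Psi/m$. On any set of $2k$ positions, these errors have Frobenius norm at most $8\sqrt2\,\varepsilon\Psi\le12\varepsilon\Psi$.

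Let $Z_*=\Pi_{J'}XX^T\Pi_{J'}$. Since $J\subseteq J'$, Lemma 2 gives

$$\|\Pi_{J'}XBX^T\Pi_{J'}-Z_*\|_F\le\|\Gamma^{1/2}(B-I)\Gamma^{1/2}\|_F\le12\varepsilon\Psi.$$

*Thresholding.* Put $\sigma=\sigma_k(XX^T)$. Take a best $k$-term approximation of $XX^T$, and let $Z_0$ be the result of setting its rows and columns in $J'$ to zero. Then $\|Z_0-Z_*\|_F\le\sigma$.

Let $\Omega$ be the union of the supports of $Z$ and $Z_0$, so $|\Omega|\le2k$. The matrix $Z$ is a best $k$-term approximation of $\tilde Z_\Omega$. Therefore

$$\|Z-Z_0\|_F\le2\|(\tilde Z-Z_0)_\Omega\|_F\le2(\sigma+24\varepsilon\Psi),$$

and $\|Z-Z_*\|_F\le3\sigma+48\varepsilon\Psi$.

Since $Z_*$ has rank at most $L$, we have $\|Z_L-Z_*\|_F\le2\|Z-Z_*\|_F$. Finally, $\mathcal W'$ contains $\mathbb R^{J'}$ and the columns of $Z_L$, so

$$\Psi'=\|(I-P_{\mathcal W'})(Z_*-Z_L)\|_F\le6\sigma+96\varepsilon\Psi\le6\sigma+\tfrac12\Psi.\qquad\square$$

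## Appendix C: Proofs of Theorem 1 and Corollary 1

*Theorem 1.* We have $T\le C\Lambda$ and $|J|\le Tm$ throughout. Take $\lambda$ to be a sufficiently large constant multiple of $\Lambda$. Under (6), Lemma 3 applies in every round and Lemma 1 applies to the last block, with total failure probability at most $1/(2N)$.

Initially $\Psi=\|XX^T\|_F$. After $T$ rounds,

$$\Psi\le12\sigma_k(XX^T)+2^{-T}\|XX^T\|_F.$$

Lemma 1 now gives

$$\|\hat X-X\|_4^2\le24\sigma_k(XX^T)+\eta\|XX^T\|_F/\sqrt L.$$

This proves (b). In (a) we normalized $X^TX=I$. Then $\|XX^T\|_F=\sqrt L$ and $\|EX^\dagger\|_4=\|E\|_4$, which gives (7). □

*Corollary 1.* Write $\Xi=GH$, where $G$ is an independent standard Gaussian matrix. Then $Y=[\Phi\ \ G]X_+$, where $X_+$ stacks $X$ above $H$. Running IPT on $(\Phi,Y)$ amounts to running it on this noiseless problem while never selecting the last $L$ indices in Steps 4 and 5.

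The proof of Lemma 3 applies unchanged, provided $Z_0$ is built from a best $k$-term approximation of $P$, padded with zeros. Let $P_+$ be the projector of $X_+$, and let $P_0$ be $P$ padded with zeros. These projectors have equal rank, and $X_+X^\dagger$ stacks $P$ above $HX^\dagger$. Hence

$$\|P_+-P_0\|_F=\sqrt2\,\|(I-P_+)P_0\|_F\le\sqrt2\,\rho.$$

Thus (7) holds for $X_+$ with $\sigma_k(P)+\sqrt2\rho$ in place of the approximation error. To finish, multiply the error on the right by $X_+X^\dagger$, whose squared norm is at most $1+\rho^2$, and keep the first $N$ rows. □

## Appendix D: Proof of Theorem 2

Normalize $X^TX=I$. By Theorem 1(a), $\|\hat X-X\|\le\sqrt\eta<1$. Hence $\hat P$ has rank $L$, and

$$\|\hat P-P\|_\infty\le\|\hat P-P\|=\|(I-\hat P)X\|\le\sqrt\eta. \tag{22}$$

*Part (a).* By (22), every entry of $\hat P$ is within $\mu/3$ of the corresponding entry of $P$. So $\hat\Omega$ contains the support of $P$. Also $|I_0|\le k/m\le m$.

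Since $M\ge L+m$, almost surely $\Phi$ is injective on $\mathcal V+\mathbb R^I$ for every $I$ with $|I|\le m$. Each subspace computed in Section V-A is therefore $\mathcal V\cap\mathbb R^I$.

Their sum contains $Pe_l$ for every $l\notin I_0$. A vector $v\in\mathcal V$ orthogonal to all these vectors has $v_l=\langle v,Pe_l\rangle=0$ for $l\notin I_0$, so it lies in $\mathcal V\cap\mathbb R^{I_0}$. The sum is therefore $\mathcal V$.

*Part (b).* We may assume $d\le N$. Let $\Omega$ be the support of $P$, and let $Q=I-P$. The matrix $P$ is feasible for (16). For any feasible $Z$, put

$$\Delta=Z-P,\qquad\nu=\operatorname{Tr}(QZ),\qquad\xi=3N\nu+\tfrac17\|\Delta_{\Omega^c}\|_1.$$

The matrices $Q\Delta Q$ and $-P\Delta P$ are positive semidefinite and both have trace $\nu$.

Take $t=\lceil\log_8(6N^2)\rceil$ disjoint blocks $\Phi_i$ of $\Phi$, each with $L+n_1$ rows. Here $n_1\ge Cd\lambda$, and $\lambda$ is a large constant multiple of $\log N$. Condition (10) allows this.

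Let $O_i$ have orthonormal columns spanning the orthogonal complement of $\operatorname{col}(\Phi_iX)$. It depends only on $\Phi_iP$, which is independent of $\Phi_iQ$. We may therefore write $O_i^T\Phi_i/\sqrt{n_1}=G_iQ$, where the $G_i$ are independent matrices with independent $\mathcal N(0,1/n_1)$ entries. The last constraint in (16) implies $G_iQ\Delta=0$.

*Claim.* Fix a symmetric $W$ supported in $\Omega$ with $\|W\|_\infty\le1$. With probability at least $1-2tN^2e^{-\lambda}$, every feasible $Z$ satisfies

$$|\langle W,\Delta\rangle|\le\xi+8^{-t}\|\Delta\|_1. \tag{23}$$

To prove this, start from the identity $W=PWP-QWQ+QW+WQ$. Since $\Delta$ is symmetric and $G_1Q\Delta=0$,

$$\langle W,\Delta\rangle=\langle PWP-QWQ,\Delta\rangle+\langle W',\Delta\rangle,$$

where $W'$ is the symmetric part of $2Q(I-G_1^TG_1)QW$. The first term has magnitude at most $2\|W\|\nu\le2N\|W\|_\infty\nu$.

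Each column of $W$ has norm at most $\sqrt d\,\|W\|_\infty$. Apply (G) with accuracy $1/(16\sqrt d)$ to each pair of vectors $Qe_j$, $QWe_l$. This gives $\|W'\|_\infty\le\|W\|_\infty/8$. Consequently,

$$|\langle W,\Delta\rangle|\le\|W\|_\infty\big(2N\nu+\tfrac18\|\Delta_{\Omega^c}\|_1\big)+|\langle W'_\Omega,\Delta\rangle|.$$

The matrix $W'_\Omega$ is symmetric, supported in $\Omega$, and independent of $G_2,\dots,G_t$. Repeating the argument with these blocks and summing the geometric series proves (23).

Apply the claim to $\operatorname{sign}(P)$ and to $(e_je_l^T+e_le_j^T)/2$ for every $(j,l)\in\Omega$. All these events hold with probability at least $1-1/(2N)$. Summing (23) over $(j,l)\in\Omega$ and adding $\|\Delta_{\Omega^c}\|_1\le7\xi$ gives

$$\|\Delta\|_1\le(N^2+7)\xi+N^28^{-t}\|\Delta\|_1.$$

Hence $\|\Delta\|_1\le6N^2\xi$. Then (23) gives $|\langle\operatorname{sign}(P),\Delta\rangle|\le2\xi$.

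Let $f$ be the objective of (16). We have $\langle P,\Delta\rangle=-\nu$, and (22) gives $\|\hat P-P\|_\infty\le1/(126N^3)$. Therefore

$$\begin{aligned}f(Z)-f(P)&\ge\|\Delta_{\Omega^c}\|_1+\langle\operatorname{sign}(P),\Delta\rangle+21N\nu-21N\|\hat P-P\|_\infty\|\Delta\|_1\\&\ge7\xi-2\xi-\xi\ \ge\ \frac{2\|\Delta\|_1}{3N^2}.\end{aligned}$$

So $P$ is the unique minimizer. □

## Appendix E: Proof of Theorem 4

Scale $S$ so that its singular values lie in $[1,\kappa]$. Then

$$P\preceq SS^T,\qquad\operatorname{Tr}(SS^T)\le\kappa^2L,\qquad\|SS^T\|_1\le\sum_i\|s_i\|_1^2\le\kappa^2Lr.$$

Let $\lambda$ be a large constant multiple of $\log N$. By (G), both blocks are $\frac12$-isometric on $\mathcal V$. Put $U=X(Y_0^TY_0)^{-1/2}$. Then $\frac23I\preceq U^TU\preceq2I$, so $UU^T\preceq2SS^T$ and $U\in\mathcal K$.

The matrix being projected is $U+G$, where $G=(\Phi_1^T\Phi_1-I)U$. The optimality condition for the projection gives

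$$\|\hat U-U\|_F^2\le\langle G,\hat U-U\rangle\le2\sqrt L\,\sup_Z\langle GG^T,Z\rangle^{1/2}. \tag{24}$$

The supremum is over the matrices $Z\succeq0$ allowed in the definition of $\mathcal K$. The last step uses $|\langle G,U'\rangle|\le\sqrt L\,\|G^TU'\|_F$ for $U'\in\mathcal K$.

With $Q=I-P$, we have $GG^T\preceq2PGG^TP+2QGG^TQ$. By (G), $\|PG\|^2\le C(L+\lambda)/n$.

Given $\Phi_0$ and $\Phi_1P$, the matrix $QG=Q\Phi_1^T\Phi_1U$ has the law of $QG_0(U^T\Phi_1^T\Phi_1U)^{1/2}/\sqrt n$, where $G_0\in\mathbb R^{N\times L}$ is standard Gaussian. Hence we may take $QGG^TQ\preceq(3/n)QG_0G_0^TQ$.

Each entry of $Q(G_0G_0^T-LI)Q$ is a sum of $L$ independent centered products of Gaussian variables with variances at most one. By Bernstein's inequality [19, Theorem 2.8.1], all entries are at most $C\sqrt L\,\lambda$ in magnitude, except with probability $2N^2e^{-\lambda}$. Thus

$$\langle GG^T,Z\rangle\le\frac Cn\big((L+\lambda)\operatorname{Tr}Z+\sqrt L\,\lambda\|Z\|_1\big)\le\frac{C\kappa^2L\,(L+r\sqrt L\,\lambda)}{n}.$$

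Substitute this into (24) and use (11). Since $(\hat X-X)X^\dagger=(\hat U-U)U^\dagger$ and $\|U^\dagger\|^2\le3/2$, the theorem follows. □

## References

[1] S. H. Fouladi, S.-E. Chiu, B. D. Rao, and I. Balasingham, "Recovery of independent sparse sources from linear mixtures using sparse Bayesian learning," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[2] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, no. 2, 2006.

[3] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[4] S. F. Cotter, B. D. Rao, K. Engan, and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.*, vol. 53, no. 7, 2005.

[5] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, vol. 54, no. 12, 2006.

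[6] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[7] M. Golbabaee, S. Arberet, and P. Vandergheynst, "Compressive source separation: Theory and methods for hyperspectral imaging," *IEEE Trans. Image Process.*, vol. 22, no. 12, 2013.

[8] S. Gleichman and Y. C. Eldar, "Blind compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, 2011.

[9] V. Sharan, K. S. Tai, P. Bailis, and G. Valiant, "Compressed factorization: Fast and accurate low-rank factorization of compressively-sensed data," in *Proc. ICML*, 2019.

[10] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[11] L. Demanet and P. Hand, "Scaling law for recovering the sparsest element in a subspace," *Inf. Inference*, vol. 3, no. 4, 2014.

[12] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. D. Nowak, "Sketching sparse matrices, covariances, and graphs via tensor products," *IEEE Trans. Inf. Theory*, vol. 61, no. 3, 2015.

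[13] V. Q. Vu and J. Lei, "Minimax sparse principal subspace estimation in high dimensions," *Ann. Statist.*, vol. 41, no. 6, 2013.

[14] V. Q. Vu, J. Cho, J. Lei, and K. Rohe, "Fantope projection and selection: A near-optimal convex relaxation of sparse PCA," in *Adv. Neural Inf. Process. Syst.*, 2013.

[15] Y. Deshpande and A. Montanari, "Sparse PCA via covariance thresholding," *J. Mach. Learn. Res.*, vol. 17, 2016.

[16] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, no. 3, 2009.

[17] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[18] A. d'Aspremont, L. El Ghaoui, M. I. Jordan, and G. R. G. Lanckriet, "A direct formulation for sparse PCA using semidefinite programming," *SIAM Rev.*, vol. 49, no. 3, 2007.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
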